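\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}_0}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\code}{\operatorname{code}}
\newtheorem{mydef}{\it Definition}
\newtheorem{lem}{\it Lemma}
\newtheorem{thm}{\it Theorem}
\newtheorem{prop}{\it Proposition}
\newtheorem{cor}{\it Corollary}
\newtheorem{rem}{\it Remark}

\begin{document}
\title{Mean square stabilizability over finite-state Markov channels is undecidable when acknowledgments are the only channel information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Packet losses on a wireless actuation link are commonly described by a finite-state Markov channel. If the controller learns the channel state after a fixed delay, mean square stabilizability of a linear plant is a linear matrix inequality (LMI) problem. We prove that it is undecidable if the controller only learns which packets were delivered. This holds for one fixed second-order single-input plant, with perfect state measurements, over ergodic channels with a fixed number of states and known rational transition probabilities. The stabilizability region is not semialgebraic, so no finite system of LMIs or algebraic Riccati equations describes it. The channels in the proof have forbidden transitions and delivery probabilities equal to zero or one. For ergodic channels that lack either feature, we show that the optimal decay rate is the limit of the rates with delayed channel state, with an explicit geometric error bound. A twelve-state example shows that this limit can be wrong for other ergodic channels.
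\end{abstract}

\section{Introduction}
In a wireless networked control system, fading and interference make packet losses correlated in time. The Bernoulli loss model \cite{Sch} is therefore often replaced by a finite-state Markov channel \cite{Sad}, in which each state has its own delivery probability. The closed loop is then a Markov jump linear system \cite{CFM}, and the first design question is whether it can be made mean square stable.

The state of the actuation link is measured at the actuator, so the controller cannot know it when it transmits. The optimal regulator and the stabilizability conditions for a delay of one step are given in \cite{MMB,ZD}, and dropout compensation is added in \cite{ZSD}. Impicciatore, Zacchia Lun, Pepe and D'Innocenzo \cite{Src} include a Markov sensing link and obtain a separation principle whose conditions are LMI problems. These results need the actuator to report the channel state. An ordinary acknowledgment (ACK) only says that the packet arrived. We ask what replaces the LMI test when ACKs are all that the controller learns about this link.

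Exact answers are known when the mode can be recovered. The ACK reveals the state of a two-state Gilbert channel \cite{MGS}. Riccati criteria are also available for hidden modes that can be distinguished from the plant trajectory \cite{XG,Guo}, but all channel states that deliver a packet act on the plant in the same way. Designs based on clusters or detectors \cite{VGG,CFT,Per} give sufficient conditions or impose structure on the chain. We know of no earlier decidability or undecidability result for arbitrary causal controllers in the present setting.

Our main result, Theorem~\ref{thm:main}, is that no algorithmic test exists. It holds for a fixed plant of order two and ergodic channels of a fixed size, all of which permit stabilization when the channel state is reported with any finite delay. These channels have forbidden transitions, and each state either always delivers or always drops. When the number of states is part of the input, even distinguishing deadbeat control from exponential divergence is PSPACE-hard (Theorem~\ref{thm:pspace}). On the positive side, stabilizability always has a finite certificate (Theorem~\ref{thm:tree}), and the optimal decay rate can be computed to any accuracy under a forgetting condition (Theorem~\ref{thm:forget}).

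Undecidability is known for products of matrices \cite{BT} and for partially observed Markov decision processes \cite{MHC}. There, someone chooses the sequence of matrices. Our controller has no influence on the channel, and each of its finite-horizon problems is a least squares problem. However, it can choose the loss pattern along which the plant state remains nonzero, and this turns stabilization into a search for very unlikely patterns.

Several tools come from elsewhere. The lower bound is the cutset inequality for flows on trees, see \cite{Lyo}. Checking a counter machine by comparing block lengths with a weighted automaton is an idea from tropical automata and games \cite{ABK,Deg}. Those reductions only need every false computation to be penalized. We need the reciprocal weights of all words to be summable, and obtain this from a scaled encoding of the counters. Theorem~\ref{thm:forget} uses the projective contraction argument of filter stability \cite{Bir,AZ}.

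Section~\ref{sec:model} gives the model, and Section~\ref{sec:reg} the positive results. Section~\ref{sec:aut} connects channels with weighted automata, and Section~\ref{sec:main} states the main theorem. An example and conclusions follow. All proofs are in the Appendix.

\subsection{Notation and preliminaries}
We write $\NN$ for the nonnegative integers, $X'$ for the transpose, $X^\dagger$ for the pseudoinverse, $\rho(X)$ for the spectral radius and $\ind$ for the vector of ones. Norms are Euclidean or spectral. The set of finite words over $\Sigma$ is $\Sigma^*$, the empty word is $\emptyset$, and $|v|$ is the length of $v$. For matrices indexed by letters, $W_v=W_{v_1}\cdots W_{v_{|v|}}$. The letter $c$ denotes positive constants that may change from line to line.

A set is \emph{r.e.-complete} if it is recursively enumerable and the halting problem many-one reduces to it. A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities. By the Tarski--Seidenberg theorem \cite{BPR}, projections of semialgebraic sets are semialgebraic, and feasibility of polynomial inequalities with rational coefficients is decidable.

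\section{NETWORKED CONTROL SYSTEM MODEL}\label{sec:model}
We use the plant of \cite{Src}, with real matrices:
\begin{equation}\label{eq:plant}
\begin{cases}
x_{k+1}=Ax_k+\nu_kBu_k+Gw_k,\\
y_k=\gamma_k(Lx_k+Hw_k).
\end{cases}
\end{equation}
Here $w_k$ is zero-mean white noise with unit covariance. The variables $\nu_k,\gamma_k\in\{0,1\}$ indicate delivery on the actuation and sensing links. The two links and the noise are mutually independent.

The state $\theta_k\in\{1,\dots,N\}$ of the actuation link is a Markov chain with transition matrix $P$. Given this chain, the $\nu_k$ are independent and equal $1$ with probability $\hat\nu_{\theta_k}$. The pair $(P,\hat\nu)$ is known to the designer. It is \emph{ergodic} if $P$ is irreducible and aperiodic. We write $\PP_i$ and $\EE_i$ when $\theta_0=i$. The sensing link is a channel of the same kind, with state $\eta_k$.

Put $\Pi_1=\operatorname{diag}(\hat\nu)P$ and $\Pi_0=P-\Pi_1$. For $\sigma\in\{0,1\}^*$, let
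\begin{equation}
p(\sigma)=\ind'\Pi_\sigma\ind=\sum_{i=1}^N\PP_i(\nu_0\cdots\nu_{|\sigma|-1}=\sigma).
\end{equation}

\begin{mydef}
An \emph{ACK-based controller} is a sequence of square integrable inputs such that $u_k$ is a measurable function of $\nu_0,\dots,\nu_{k-1}$ and of a random element $\zeta$. The pair formed by $\zeta$ and the noise is independent of the actuation link, including its initial state.
\end{mydef}

The element $\zeta$ may contain $x_0$, the noise, the sensing link and private randomness. Thus the definition covers nonlinear, time-varying and randomized state or output feedback without access to $\theta$.

\begin{mydef}\label{def:stab}
The system is \emph{mean square stabilizable with ACKs} if, without noise, every $x_0$ admits an ACK-based controller with $\EE_i\|x_k\|^2\to0$ for all $i$.
\end{mydef}

An \emph{ACK automaton} has a finite state $\xi_k$, updated as a function of $(\xi_k,\nu_k)$, and one gain $F_\xi$ for each state. We call it \emph{stabilizing} if, without noise, $u_k=F_{\xi_k}x_k$ gives $\EE_i\|x_k\|^2\le c\mu^k\|x_0\|^2$ for some $\mu<1$ and all $i,\xi_0,x_0$.

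\section{THE ACKNOWLEDGMENT-BASED REGULATOR}\label{sec:reg}
\subsection{The tree Riccati equation}
Fix a horizon $T$. Set $X_\sigma=p(\sigma)I$ for $|\sigma|=T$, and for $|\sigma|<T$ set
\begin{align*}
F_\sigma&=-(B'X_{\sigma1}B)^\dagger B'X_{\sigma1}A,\\
X_\sigma&=A'X_{\sigma0}A+(A+BF_\sigma)'X_{\sigma1}(A+BF_\sigma).
\end{align*}
Then
\begin{equation}\label{eq:dp}
x'X_\sigma x=\min_u\sum_{\nu=0}^1(Ax+\nu Bu)'X_{\sigma\nu}(Ax+\nu Bu).
\end{equation}
Hence $x_0'X_\emptyset x_0$ is the least value of $\sum_i\EE_i\|x_T\|^2$ without noise. Let $J_T=\|X_\emptyset\|$. Since $p(\sigma\sigma')\le p(\sigma)p(\sigma')$, concatenating two policies gives $J_{T+S}\le J_TJ_S$. The \emph{optimal decay rate} is therefore well defined:
\begin{equation}
\lambda=\lim_{T\to\infty}J_T^{1/T}=\inf_{T\ge1}J_T^{1/T}.
\end{equation}

For output feedback we use the observer of \cite{Src},
\begin{equation}\label{eq:obs}
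\tilde x_{k+1}=A\tilde x_k+\nu_kBu_k-M_{\eta_k}(y_k-\gamma_kL\tilde x_k).
\end{equation}

\begin{thm}[Finite certificates and separation]\label{thm:tree}
The following are equivalent: (i) the system is mean square stabilizable with ACKs; (ii) $J_T<1$ for some $T$, that is, $\lambda<1$; (iii) a stabilizing ACK automaton exists.

Suppose also that the gains $M_\eta$ make the error of \eqref{eq:obs} exponentially mean square stable. Then every stabilizing ACK automaton, used as $u_k=F_{\xi_k}\tilde x_k$, gives
\[
\EE_i\|x_k\|^2\le c\mu^k(\|x_0\|^2+\|\tilde x_0\|^2)+c',
\]
where $\mu<1$, and $c'=0$ if there is no noise.
\end{thm}

\subsection{Delayed mode observations}
Suppose that at time $k$ the controller also knows $\theta_0,\dots,\theta_{k-d}$, where $d\ge1$. The tuple
\[
\vartheta_k=(\theta_{k+1-d},\nu_{k+1-d},\dots,\nu_k)
\]
is a Markov chain on the tuples that can occur. It determines $\nu_k$, and it is observed with a delay of one step. This is the setting of \cite{ZD,Src}, with at most $2^dN$ channel states.

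Let $\lambda_d$ be the infimum, over feedbacks $u_k=F_{\vartheta_{k-1}}x_k$, of the spectral radius of the closed-loop second moment operator. For each $r>0$, the condition $\lambda_d<r$ is stabilizability of $(A,B)/\sqrt r$ in that setting, which is an LMI problem.

\begin{mydef}
The channel is \emph{forgetting} if, for some $b\ge1$, every row of every $\Pi_\sigma$ with $|\sigma|=b$ is either zero or strictly positive.
\end{mydef}

This holds if all entries of $P$ are positive. It also holds if the channel is ergodic and $0<\hat\nu_i<1$ for all $i$. The Hilbert distance between positive vectors $y,z$ is $\max_{i,j}\log(y_iz_j/y_jz_i)$. Let $\Delta$ be the largest Hilbert distance between two nonzero rows of the same matrix $\Pi_\sigma$, over all $|\sigma|=b$.

\begin{thm}[Forgetting channels]\label{thm:forget}
Every channel satisfies $\lambda_d\le\lambda$. If the channel is forgetting and $d>b$, then
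\[
\lambda\le e^{\varepsilon_d}\lambda_d,\qquad
\varepsilon_d=\Delta\,\tanh(\Delta/4)^{\lfloor(d-1)/b\rfloor-1}.
\]
\end{thm}

Thus, for a forgetting channel with rational data, LMIs determine $\lambda$ to any prescribed accuracy. They decide stabilizability whenever $\lambda\ne1$.

\section{CHANNELS BUILT FROM WEIGHTED AUTOMATA}\label{sec:aut}
From now on we fix a rational number $a>1$ and the plant
\begin{equation}\label{eq:AB}
A=a\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
\end{equation}
for which $A^3=a^3I$.

A \emph{weighted automaton} over $\Sigma$ consists of a finite set $\mathcal Q$, an initial state $q_0$, and a nonnegative $\mathcal Q\times\mathcal Q$ matrix $W_\alpha$ for each letter $\alpha$. Let $f_q(v)$ be the sum of row $q$ of $W_v$, and let $f=f_{q_0}$.

\subsection{From automata to channels}
Take an automaton over $\{1,2\}$. Choose a positive multiple $D$ of $3$ such that $a^{-2D}(f_q(1)+f_q(2))\le1/2$ for all $q$. The associated channel has \emph{delivery states} $\mathcal Q\cup\{*\}$, with $\hat\nu=1$, and \emph{loss states} $[q,j]$, with $\hat\nu=0$, for $q\in\mathcal Q$ and $1\le j\le D+1$. Its transitions are as follows.
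\begin{itemize}
\item From $q\in\mathcal Q$ it moves to $[q',D+\iota-1]$ with probability $a^{-2(D+\iota)}W_\iota(q,q')$, for $\iota\in\{1,2\}$. With the remaining probability it moves to $*$.
\item From $[q,j]$ it moves to $[q,j-1]$ if $j>1$, and to $q$ if $j=1$.
\item From $*$ it moves to $*$ or to $q_0$, each with probability $1/2$.
\end{itemize}
We delete the states that cannot be reached from $q_0$. Every state leads to $*$, which has a loop and leads to $q_0$, so the channel is ergodic. The \emph{gap} between successive delivery times is $1$, $D+1$ or $D+2$. A gap $D+\iota$ corresponds to reading the symbol $\iota$.

\begin{prop}\label{prop:real}
Consider the plant \eqref{eq:AB} over this channel.

(a) If a word $\omega$ has $f_q(\omega)\le1/2$ for all $q$, there is a stabilizing ACK automaton that uses only the gains
\[
F^{(1)}=a\begin{bmatrix}1&0\end{bmatrix},\qquad F^{(2)}=a\begin{bmatrix}1&1\end{bmatrix}.
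\]
If $f_q(\omega)=0$ for all $q$, then $\lambda=0$.

(b) Suppose $f(g)>0$ for all $g\in\{1,2\}^*$, and let $x_0=[0\ \ 1]'$. With or without noise, every ACK-based controller satisfies, for $k\ge1$,
\begin{equation}\label{eq:lower}
\EE_{q_0}\|x_k\|^2\ge c\Bigg(\sum_{|g|\ge k/(D+2)}\frac1{f(g)}\Bigg)^{-1},
\end{equation}
where $c$ depends only on $a$ and $D$.
\end{prop}

\subsection{An automaton for the halting problem}
Part (a) needs one word of small weight, whereas part (b) needs a bound on all words together. The next result provides both.

\begin{prop}\label{prop:gap}
There are an r.e.-complete set $\mathcal H\subset\NN$ and weighted automata $\mathcal A(h)$, $h\in[0,1]$, with common alphabet $\Sigma$, states and zero pattern, with the following properties. The weights are real analytic on $[0,1]$, and $f(v)>0$ for every word. For $h=2^{-n}$ the weights are rational and computable from $n$, and:

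(a) if $n\in\mathcal H$, then $\inf_{v\in\Sigma^*}f(v)=0$;

(b) if $n\notin\mathcal H$, then $\sum_{v\in\Sigma^*}1/f(v)\le4$;

(c) a letter $\sharp$ leads from $q_0$ only to two states $q_+,q_-$. At these states two letters $\beta_+,\beta_-$ label only loops, and $\beta_\pm$ has weight at most $1/2$ at $q_\pm$.
\end{prop}

\section{THE UNDECIDABILITY THEOREM}\label{sec:main}
\begin{thm}\label{thm:main}
Fix a rational $a>1$ and the plant \eqref{eq:AB}. There are an integer $N$, a vector $\hat\nu\in\{0,1\}^N$, and a real analytic family $P(h)$, $h\in[0,1]$, of irreducible aperiodic $N\times N$ transition matrices, such that $P(2^{-n})$ is rational and computable from $n$. Over the channel $(P(2^{-n}),\hat\nu)$:

(a) if $n\in\mathcal H$, a stabilizing ACK automaton exists;

(b) if $n\notin\mathcal H$, there is an initial condition $(x_0,\theta_0)$ from which $\EE\|x_k\|^2\to\infty$ under every ACK-based controller, with or without noise;

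(c) in both cases, $\lambda_d<1$ for every $d\ge1$.
\end{thm}

Cases (a) and (b) are far apart, so the result does not depend on the choice made in Definition~\ref{def:stab}. It applies equally to bounded second moments and to a finite average of $\EE\|x_k\|^2$. By Theorem~\ref{thm:tree}, it also applies to output feedback over any sensing link that is mean square detectable in the sense of \cite{Src}.

\begin{cor}\label{cor}
For this plant, $N$ and $\hat\nu$, let $\mathcal S$ be the set of irreducible aperiodic $P$ for which the system is mean square stabilizable with ACKs.

(a) The rational points of $\mathcal S$ form an r.e.-complete set. In particular, membership is undecidable.

(b) $\mathcal S$ is not semialgebraic. Hence it is not the feasibility set of any finite system of matrix equations and inequalities that are polynomial in $P$ and in auxiliary unknowns.

(c) For $n\in\mathcal H$, the least number of states of a stabilizing ACK automaton is not bounded by any total computable function of $n$.
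\end{cor}

The problem is also hard for channels with $\lambda\neq1$.

\begin{thm}\label{thm:pspace}
For the plant \eqref{eq:AB} and rational ergodic channels with any number of states, it is PSPACE-hard to distinguish $\lambda=0$ from $\lambda>1$.
\end{thm}

\begin{rem}
Order two is the lowest possible. For a scalar plant with $B\ne0$, the first delivery can set the state to zero. Thus $J_T=A^{2T}p(0^T)$ and $\lambda=A^2\rho(\Pi_0)$.
\end{rem}

\section{NUMERICAL EXAMPLE}\label{sec:ex}
Let $a=2$ and $D=3$. Take the automaton with states $q_0,q_+,q_-$ and nonzero weights
\begin{align*}
W_1(q,q_+)&=\tfrac12,& W_2(q,q_+)&=18,& q&\in\{q_0,q_+\},\\
W_1(q,q_-)&=18,& W_2(q,q_-)&=\tfrac12,& q&\in\{q_0,q_-\}.
\end{align*}
Its channel has four delivery states and eight loss states, and it never loses more than four packets in a row.

A nonempty word $g$ with $n_1$ ones and $n_2$ twos has
\[
f(g)=2^{-n_1}18^{n_2}+18^{n_1}2^{-n_2}\ge2\cdot3^{|g|}.
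\]
By \eqref{eq:lower}, every ACK-based controller has $\EE_{q_0}\|x_k\|^2\ge c(3/2)^{k/5}$.

With delayed channel states, use the controller of Lemma~\ref{lem:surv} in the Appendix. Let it propose $1$ once it has learned that the third delivery occurred in $q_+$, and $2$ otherwise. After finitely many deliveries, each further delivery halves the quantity $\EE S_j$ of that lemma. Hence $\EE\|x_k\|^2\le c_d2^{-k/5}\|x_0\|^2$, and Lemma~\ref{lem:delay} gives
\[
\sup_d\lambda_d\le2^{-1/5}<0.871,\qquad \lambda\ge(3/2)^{1/5}>1.084.
\]
Arbitrarily late reports of the channel state therefore permit a fixed decay rate, while ACKs alone cannot prevent exponential growth. Ergodicity cannot replace the forgetting condition in Theorem~\ref{thm:forget}.

\section{Conclusion}
The LMI characterization of stabilizability over Markov channels depends on the report of the actuation channel state. With acknowledgments alone, controller and observer can still be designed separately, and finite memory still suffices. However, no algorithm decides whether a stabilizing controller exists, even for the plant \eqref{eq:AB}.

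The channels in the proof are large and are not derived from a propagation model. We have not settled whether exact stabilizability is decidable for forgetting channels, or whether $\lambda$ can be approximated to any accuracy for all channels.

\appendix
We first record an averaging argument. Given an ACK-based controller and a word $\sigma$ of length $k$ with $p(\sigma)>0$, freeze the first $k$ ACKs at $\sigma$. Let $\bar x(\sigma)$ and $\bar u(\sigma)$ be the means of $x_k$ and $u_k$ over $\zeta$ and the noise. Independence and Jensen's inequality give
\begin{equation}\label{eq:avg}
\begin{aligned}
\bar x(\sigma\nu)&=A\bar x(\sigma)+\nu B\bar u(\sigma),\\
\EE_i\|x_k\|^2&\ge\EE_i\|\bar x(\nu_0\cdots\nu_{k-1})\|^2.
\end{aligned}
\end{equation}
For lower bounds it is thus enough to consider the noiseless plant, with inputs that are deterministic functions of the past ACKs.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
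Assume (i). By \eqref{eq:dp} and \eqref{eq:avg}, the matrix $X_\emptyset$ of horizon $T$ satisfies $x_0'X_\emptyset x_0\le\sum_i\EE_i\|x_T\|^2\to0$. Applying this to the standard basis gives $\operatorname{tr}X_\emptyset\to0$, hence (ii).

Assume (ii). Let $\xi_k$ be the word of ACKs since the last multiple of $T$, and use the gains $F_\sigma$. Conditioning on the past and on $\theta_{jT}$ gives $\EE\|x_{(j+1)T}\|^2\le J_T\EE\|x_{jT}\|^2$. Incomplete periods contribute a bounded factor. This proves (iii), which implies (i).

The error $\tilde e_k=x_k-\tilde x_k$ satisfies
\[
\tilde e_{k+1}=(A+\gamma_kM_{\eta_k}L)\tilde e_k+(G+\gamma_kM_{\eta_k}H)w_k.
\]
It is independent of the actuation link, and $\EE\|\tilde e_k\|^2\le c\mu^k\|\tilde e_0\|^2+c'$. Let $\Phi_{k,j}$ be the transition matrix of $A+\nu_kBF_{\xi_k}$, and put $\chi_j=Gw_j-\nu_jBF_{\xi_j}\tilde e_j$. Then
\[
x_k=\Phi_{k,0}x_0+\sum_{j<k}\Phi_{k,j+1}\chi_j.
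\]
Given $(\theta_{j+1},\xi_{j+1})$, the matrix $\Phi_{k,j+1}$ is independent of $\chi_j$. Therefore $\EE\|\Phi_{k,j+1}\chi_j\|^2\le c\mu^{k-j}\EE\|\chi_j\|^2$. Minkowski's inequality gives the stated bound, with a larger $\mu<1$.
\end{proof}

The next lemma is the usual value iteration argument.

\begin{lem}\label{lem:delay}
Let $r>0$. Suppose a linear state feedback has bounded gains, chosen from the past ACKs and $\theta_0,\dots,\theta_{k-d}$. If it gives $\EE_i\|x_k\|^2\le cr^k\|x_0\|^2$ for all $i$ and $x_0$ without noise, then $\lambda_d\le r$.
\end{lem}
\begin{proof}
Take $r'>r$ and replace $(A,B)$ by $(A,B)/\sqrt{r'}$. The same gains make $\sum_k\EE(\|x_k\|^2+\|u_k\|^2)$ finite for every distribution of $\theta_0$, hence from every value $l$ of $\vartheta_{-1}$. The optimal finite-horizon cost matrices are then increasing and bounded. Their limits $Y_l\succeq I$ solve the coupled Riccati equations, and the associated gains satisfy
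\[
Y_l\succeq I+\EE\big[(A+\nu_0BF_l)'Y_{\vartheta_0}(A+\nu_0BF_l)\mid\vartheta_{-1}=l\big].
\]
This coupled Lyapunov inequality makes the spectral radius for the scaled plant smaller than one. Thus $\lambda_d<r'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
Applying Lemma~\ref{lem:delay} to the periodic controller above gives $\lambda_d\le J_T^{1/T}$ for all $T$. Hence $\lambda_d\le\lambda$.

For the other bound, let $\theta_0$ be uniform and let $\sigma=\nu_0\cdots\nu_{k-1}$. Let $\mathcal G_k$ be generated by $\sigma$ and $\theta_0,\dots,\theta_{k-d}$. Given $\sigma$, the law of $\theta_k$ is proportional to $\ind'\Pi_\sigma$. Given $\mathcal G_k$, with $k\ge d$, it is proportional to row $\theta_{k-d}$ of $P\,\Pi_{\nu_{k-d+1}}\cdots\Pi_{\nu_{k-1}}$.

Both products end with the same $\lfloor(d-1)/b\rfloor$ blocks of $b$ factors. After the first of these blocks, both vectors are nonzero nonnegative combinations of its positive rows, so their Hilbert distance is at most $\Delta$. By Birkhoff's theorem \cite{Bir}, a positive linear map whose image has Hilbert diameter at most $\Delta$ contracts that distance by the factor $\tanh(\Delta/4)$. The final distance is thus at most $\varepsilon_d$, and the entries of the two laws differ by factors of at most $e^{\varepsilon_d}$. Consequently
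\[
\PP(\nu_k=\nu\mid\mathcal G_k)\ge e^{-\varepsilon_d}p(\sigma\nu)/p(\sigma).
\]
This also holds for $k<d$, when $\mathcal G_k$ contains only ACKs.

Fix $T$ and put $U_k=x_k'X_\sigma x_k/p(\sigma)$. Note that $X_{\sigma\nu}=0$ whenever $p(\sigma\nu)=0$. For any $\mathcal G_k$-measurable inputs, \eqref{eq:dp} gives $\EE[U_{k+1}\mid\mathcal G_k]\ge e^{-\varepsilon_d}U_k$. Therefore
\[
\EE\|x_T\|^2\ge e^{-\varepsilon_dT}\,x_0'X_\emptyset x_0/N.
\]
Use $u_k=0$ for $k<d$, followed by any feedback $F_{\vartheta_{k-1}}x_k$. Maximize over unit vectors $x_0$, take $T$th roots, and let $T\to\infty$. The spectral radius for that feedback is at least $e^{-\varepsilon_d}\lambda$.
\end{proof}

We now turn to the plant \eqref{eq:AB}, without noise, over a channel of Section~\ref{sec:aut}. Let $\tau_0<\tau_1<\cdots$ be the delivery times, and write $x_{\tau_j+1}=[s_j\ \ r_j]'$. The input does not enter the first coordinate. If the gap $\tau_{j+1}-\tau_j$ equals $t$, then $A^3=a^3I$ gives
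\begin{equation}\label{eq:step}
s_{j+1}=\begin{cases}a^tr_j,&t\equiv1\pmod3,\\-a^t(s_j+r_j),&t\equiv2\pmod3.\end{cases}
\end{equation}

\begin{lem}\label{lem:surv}
Suppose the controller causally proposes a symbol $\iota\in\{1,2\}$ at each time. It uses $F^{(2)}$ if the previous packet was delivered, and $F^{(\iota)}$ otherwise. At time $0$ it may use either gain. Let $\iota_j$ be the proposal at time $\tau_j$. For $j\ge1$, let $S_j=s_j^2$ if $\theta_{\tau_1},\dots,\theta_{\tau_j}\in\mathcal Q$, and $S_j=0$ otherwise.

Then $S_1,S_2\le c\|x_0\|^2$. For $j\ge2$ and $q'\in\mathcal Q$,
\begin{equation}\label{eq:surv}
\EE\big[S_{j+1}1_{\{\theta_{\tau_{j+1}}=q'\}}\mid\theta_0,\dots,\theta_{\tau_j}\big]=S_jW_{\iota_j}(\theta_{\tau_j},q'),
\end{equation}
where the right side is zero if $S_j=0$. For $k\ge4(D+2)$,
\begin{equation}\label{eq:time}
\EE\|x_k\|^2\le c\sum_{j\ge k/(D+2)-3}\EE S_j.
\end{equation}
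\end{lem}
\begin{proof}
The gain $F^{(1)}$ at time $\tau_j$ gives $r_j=-s_j$, and $F^{(2)}$ gives $r_j=0$. By \eqref{eq:step}, after $F^{(\iota)}$ we have $s_{j+1}=-a^ts_j$ if $t\equiv\iota\pmod 3$, and $s_{j+1}=0$ otherwise. Once $s_j=0$, the state stays at zero.

If $S_j\ne0$ and $j\ge2$, the states at $\tau_{j-1}$ and $\tau_j$ lie in $\mathcal Q$. The gap between them exceeds $1$, so $F^{(\iota_j)}$ is used at $\tau_j$. The next gap is $D+\iota_j$ and ends in $q'$ with probability $a^{-2(D+\iota_j)}W_{\iota_j}(\theta_{\tau_j},q')$. In that case $s_j^2$ is multiplied by $a^{2(D+\iota_j)}$. This proves \eqref{eq:surv}.

If $\theta_{\tau_j}=*$ with $j\ge1$, both adjacent gaps equal $1$. Then $F^{(2)}$ is used and $s_{j+1}=0$. It follows that $s_{j+1}^2\le a^{2(D+2)}S_j$ for all $j\ge1$. Now $\tau_0$ and all gaps are at most $D+2$, which gives the bounds on $S_1$ and $S_2$. Finally, $\tau_j<k\le\tau_{j+1}$ implies $\|x_k\|^2\le cs_j^2$ and $j\ge k/(D+2)-2$. This gives \eqref{eq:time}.
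\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
(a) Propose the symbols of $\omega$ cyclically, advancing after each delivery. This is an ACK automaton, whose state is the position in $\omega$ and the last ACK. By \eqref{eq:surv}, each complete pass through $\omega$ after $\tau_2$ multiplies $\EE S_j$ by at most $\max_qf_q(\omega)$. Incomplete passes contribute a bounded factor. Thus \eqref{eq:time} gives exponential decay from every initial condition. If $\max_qf_q(\omega)=0$, the state vanishes in bounded time, so $\lambda=0$.

(b) By \eqref{eq:avg}, assume that there is no noise and that the controller is deterministic. We have $\tau_0=0$ and $s_0=a$. For $g\in\{1,2\}^*$, let $\tau(g)=\sum_i(D+g_i)$. Let $E_g$ be the event that the first $|g|$ gaps are $D+g_1,\dots,D+g_{|g|}$. By construction,
\[
\PP_{q_0}(E_g)=a^{-2\tau(g)}f(g)>0.
\]
On $E_g$, the vector $x_{\tau(g)+1}$ is a constant, say $[s(g)\ \ r(g)]'$. Define $\varphi(g)=(-1)^{|g|}a^{-\tau(g)}s(g)$. Whatever the value of $r(g)$, equation \eqref{eq:step} gives
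\begin{equation}\label{eq:flow}
\varphi(g)=\varphi(g1)+\varphi(g2).
\end{equation}

Let $\mathcal C_k$ be the set of words with $\tau(g)\ge k$ whose proper prefixes all have $\tau<k$. It is finite and meets each infinite branch of the binary tree exactly once. Thus the events $E_g$, $g\in\mathcal C_k$, are disjoint, and \eqref{eq:flow} gives $\sum_{g\in\mathcal C_k}\varphi(g)=a$.

On $E_g$ with $g\in\mathcal C_k$, no packet is delivered at times $k,\dots,\tau(g)-1$. Hence $s(g)$ is the first coordinate of $A^{\tau(g)+1-k}x_k$. The exponent is at most $D+2$, so $\|x_k\|^2\ge c\,s(g)^2$ on $E_g$. By the Cauchy--Schwarz inequality,
\[
\EE_{q_0}\|x_k\|^2\ge c\sum_{g\in\mathcal C_k}f(g)\varphi(g)^2\ge\frac{c\,a^2}{\sum_{g\in\mathcal C_k}1/f(g)}.
\]
Every word of $\mathcal C_k$ has length at least $k/(D+2)$, and \eqref{eq:lower} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
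\emph{Step 1: the machine.} A two-counter machine is a finite directed graph, each of whose edges increments a counter, decrements a counter, or tests a counter for zero. A path is \emph{legal} if the counters stay nonnegative and all its zero tests succeed. By Minsky's theorem \cite[Ch.~14]{Min}, there is a machine for which the set $\mathcal H$ of those $n$ such that it halts from the counter values $(n,0)$ is r.e.-complete. Its halting vertex has no outgoing edge.

Reverse all edges, and exchange increments with decrements. Make the old halting vertex initial, and give it two loops, one incrementing each counter. Join the old starting vertex to a new final vertex by a zero test of counter $2$. Then $n\in\mathcal H$ if and only if the new machine has a legal path from the initial vertex, with counters $(0,0)$, to the final vertex, with first counter $n$.

\emph{Step 2: the words.} The \emph{markers} are the edges of the new machine and two symbols $\mathsf{start}$ and $\mathsf{end}$. The alphabet $\Sigma$ consists of the markers and of $\alpha_0,\alpha_1,\alpha_2,\sharp,\beta_+,\beta_-$. Let $m=|\Sigma|$. For $z\in\NN^3$, write $\alpha^z=\alpha_0^{z_0}\alpha_1^{z_1}\alpha_2^{z_2}$ and $|z|=z_0+z_1+z_2$. A \emph{block word} is
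\[
v=t_0\alpha^{z^0}\,t_1\alpha^{z^1}\cdots t_\ell\alpha^{z^\ell},\qquad\ell\ge0.
\]
Here $t_0=\mathsf{start}$, and the following markers form a path, legal or not, from the initial vertex. If this path reaches the final vertex, it may be followed by a last block with marker $\mathsf{end}$. The vectors $z^j$ are arbitrary. Counter values $(n_1,n_2)$ are meant to be encoded as $R\,(1,2^{n_1},2^{n_2})$, at a scale $R$ chosen by the word.

Let $b_i(t)$ be $1$ if $t$ increments counter $i$, $4$ if $t$ decrements it, and $2$ otherwise. In particular $b_0(t)=2$. Define the update errors
\[
\delta_i^j=2z_i^{j-1}-b_i(t_j)z_i^j,\qquad0\le i\le2,\quad1\le j\le\ell.
\]
To each marker $t$ attach a set $\Psi(t)$ of linear forms in $z$:
\begin{center}
\begin{tabular}{ll}
$\mathsf{start}$ & $\pm(z_1-z_0),\ \pm(z_2-z_0)$\\
increment & none\\
decrement of counter $i$ & $z_0-z_i$\\
zero test of counter $i$ & $z_i-z_0$\\
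$\mathsf{end}$ & $\pm(hz_1-z_0)$
\end{tabular}
\end{center}
The \emph{violation} of $v$ is
\[
V=\sum_{j=1}^\ell\sum_{i=0}^2|\delta_i^j|+\sum_{j=0}^\ell\sum_{\psi\in\Psi(t_j)}\max\{\psi(z^j),0\}.
\]
A word is \emph{well formed} if it is empty, is a block word, or belongs to $\sharp\{\beta_+,\beta_-\}^*$. Prefixes of well formed words are well formed.

\emph{Step 3: the automaton.} Fix an integer $\kappa$ with $2^\kappa\ge\max\{2^{25},54m\}$. Put $K=(1+h)^{\kappa/h}$, with $K=e^\kappa$ at $h=0$. Then $2^\kappa\le K\le e^\kappa$. Both $K$ and $K^h=(1+h)^\kappa$ are analytic on $[0,1]$, and they are rational at $h=2^{-n}$.

While reading block $j$, the automaton stores the marker $t_j$, the last letter, a subset $\Psi_j\subseteq\Psi(t_j)$, and two sign vectors $\epsilon^j,\epsilon^{j+1}$, where $\epsilon^0=0$. On reading $t_j$ it keeps $\epsilon^j$ and branches, with weight $K$ on each branch, over all choices of $\Psi_j$ and of $\epsilon^{j+1}\in\{\pm1\}^3$. If $t_j=\mathsf{end}$, it takes $\epsilon^{j+1}=0$ instead. Within the block, the letter $\alpha_i$ has weight
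\[
K^{\,2\epsilon_i^{j+1}-b_i(t_j)\epsilon_i^j+\sum_{\psi\in\Psi_j}\psi_i},
\]
where $\psi_i$ is the coefficient of $z_i$ in $\psi$. This weight is multiplied by $2$ if $t_j=\mathsf{start}$, and by $1/16$ if $t_j=\mathsf{end}$ and $i=0$.

From $q_0$, the letter $\sharp$ leads to each of $q_+$ and $q_-$ with weight $K$. At $q_\pm$, the letter $\beta_\pm$ loops with weight $3/K$, and $\beta_\mp$ loops with weight $3K$. This gives (c).

The stored data determine which letters keep the word well formed. Every other letter leads with weight $K$ to a sink, where all letters loop with weight $K$. Each weight is a positive rational multiple of a product of integer powers of $K$ and $K^h$. The claims on analyticity, rationality and positivity follow.

Let $\ch(x)=K^x+K^{-x}$. Summing over the branches gives, for a block word,
\begin{equation}\label{eq:f}
\begin{aligned}
f(v)={}&2^{|z^0|}K^{\ell+1}\,\Omega\,\prod_{j=1}^\ell\prod_{i=0}^2\ch(\delta_i^j)\\
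&\times\prod_{j=0}^\ell\prod_{\psi\in\Psi(t_j)}\big(1+K^{\psi(z^j)}\big).
\end{aligned}
\end{equation}
Here $\Omega=16^{-z_0^\ell}$ if $t_\ell=\mathsf{end}$, and $\Omega=\prod_i\ch(2z_i^\ell)\ge1$ otherwise. From now on, $h=2^{-n}$.

\emph{Step 4: proof of (a).} Take a legal path that reaches the final vertex with first counter $n$. Add $\mathsf{start}$ and $\mathsf{end}$, and after each marker encode the current counters at an integer scale $R$. All $\delta_i^j$ vanish, and all forms are nonpositive. By \eqref{eq:f},
\[
f(v)\le8^R\,16^{-R}(128K)^{\ell+1}.
\]
The number $\ell$ does not depend on $R$, so this tends to zero as $R\to\infty$.

\emph{Step 5: false computations have large violation.} Let $n\notin\mathcal H$ and $t_\ell=\mathsf{end}$. We claim that
\begin{equation}\label{eq:claim}
z_0^\ell\le6V.
\end{equation}
Let $n_1^j,n_2^j$ be the integer counter values after $t_j$, computed from $(0,0)$ without regard to legality, and put $n_0^j=0$. Set $R=z_0^0$ and $y_i^j=2^{-n_i^j}z_i^j\ge0$. The definition of $b_i$ gives
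\begin{equation}\label{eq:y}
\delta_i^j=2^{1+n_i^{j-1}}(y_i^{j-1}-y_i^j).
\end{equation}

Since $n\notin\mathcal H$, there is a first index $j$ at which a decrement produces $n_i^j=-1$, or a zero test has $n_i^j\ge1$, or $\mathsf{end}$ has $n_1^j\ne n$. All earlier counter values are nonnegative. By \eqref{eq:y} and the forms attached to $\mathsf{start}$, for $i=0,1,2$,
\[
|y_i^j-R|\le|z_i^0-z_0^0|+\sum_{j'=1}^{j}|\delta_i^{j'}|\le V.
\]
In each of the three cases, some $\psi\in\Psi(t_j)$ takes at $z^j$ the value $2^ey_i^j-y_0^j$ or the value $y_0^j-2^{-e}y_i^j$, with an integer $e\ge1$. The first is at least $R-3V$, and the second is at least $(R-3V)/2$. Since $\psi(z^j)\le V$, we get $R\le5V$. Finally, \eqref{eq:y} with $i=0$ gives $z_0^\ell\le R+V$. This proves \eqref{eq:claim}.

\emph{Step 6: proof of (b).} By \eqref{eq:claim}, every block word has $\Omega\ge2^{-24V}$. The two double products in \eqref{eq:f} are together at least $K^V\ge2^{25V}$. Hence
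\[
f(v)\ge2^{|z^0|}K^{\ell+1}\,2^{\sum_{i,j}|\delta_i^j|}.
\]
A block word is determined by $z^0$, its markers and the integers $\delta_i^j$. We have $\sum_{z\in\NN^3}2^{-|z|}=8$ and $\sum_{\delta\in\mathbb Z}2^{-|\delta|}=3$. So the sum of $1/f$ over block words is at most
\[
\frac8K\sum_{\ell\ge0}\Big(\frac{27m}K\Big)^\ell\le\frac{16}K.
\]
For $v\in\{\beta_+,\beta_-\}^*$ we have $f(\sharp v)\ge2K3^{|v|}$, and these words contribute at most $3/(2K)$. Together with the empty word, the well formed words contribute at most $2$.

Every word factors uniquely as $vv'$, with $v$ its longest well formed prefix, and $f(vv')=f(v)K^{|v'|}$. The full sum is therefore at most $2\sum_{j\ge0}(m/K)^j\le4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add to $\mathcal A(h)$ a reset letter $\$$, which leads from every state to $q_0$ with weight $8$. Then $f(v\$v')=8f(v)f(v')$. For $h=2^{-n}$ with $n\notin\mathcal H$, the sum of $1/f$ over all words in the larger alphabet is at most $4\sum_{j\ge0}(4/8)^j=8$.

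Encode the $i$th letter of $\Sigma$ by the word $2^{i-1}1$, for $1\le i\le m$, and encode $\$$ by the word $2^m$. Powers here denote repeated symbols. Define an automaton over $\{1,2\}$ with states $(q,i)$, $0\le i<m$, and initial state $(q_0,0)$:
\begin{itemize}
\item The symbol $1$ leads from $(q,i)$ to $(q',0)$, with the weight of the $(i+1)$th letter from $q$ to $q'$.
\item The symbol $2$ leads from $(q,i)$ to $(q,i+1)$ with weight $1$ if $i<m-1$, and to $(q_0,0)$ with weight $8$ if $i=m-1$.
\end{itemize}
Every binary word is uniquely $\code(v)2^i$ with $0\le i<m$, and its weight is $f(v)>0$. From every state, the word $12^m$ leads only to $(q_0,0)$.

The weights are bounded on $[0,1]$, so one value of $D$ works for all $h$. Let $(P(h),\hat\nu)$ be the associated channel. Its states and zero pattern do not depend on $h$. It is ergodic and analytic in $h$, and $P(2^{-n})$ is rational and computable.

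(a) From every state, the word $\omega=12^m\code(v)$ has total weight at most $cf(v)$, with $c$ independent of $v$. By Proposition~\ref{prop:gap}(a), this is at most $1/2$ for some $v$. Apply Proposition~\ref{prop:real}(a).

(b) The reciprocal weights of all binary words sum to at most $8m$. The sum in \eqref{eq:lower} is a tail of this convergent series, so the right side of \eqref{eq:lower} tends to infinity.

(c) Use the controller of Lemma~\ref{lem:surv}, in rounds that start at $\tau_2$. In each round it first proposes the symbols of $12^m\code(\sharp\beta_+^d)$, one per delivery. The last part takes at least $d$ deliveries. So, before its next proposal, the controller knows the channel state at the delivery that completed $\code(\sharp)$. It then proposes $\code(\beta_-^R)$ if that state was $(q_-,0)$, and $\code(\beta_+^R)$ otherwise.

By \eqref{eq:surv} and Proposition~\ref{prop:gap}(c), a round multiplies $\EE S_j$ by at most $c_d2^{-R}$, where $c_d$ does not depend on $R$. Choose $R$ so that this is at most $1/2$. Rounds have bounded length, so \eqref{eq:time} gives exponential decay. Lemma~\ref{lem:delay} then gives $\lambda_d<1$.
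\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) The condition $J_T<1$ reads $X_\emptyset\prec I$, and it can be checked in rational arithmetic. By Theorem~\ref{thm:tree}, the rational points of $\mathcal S$ are recursively enumerable. By Theorem~\ref{thm:main}, $P(2^{-n})\in\mathcal S$ if and only if $n\in\mathcal H$.

(b) A real polynomial composed with $P(h)$ is analytic at $0$, so it has constant sign, possibly zero, on some interval $(0,h_0)$. If $\mathcal S$ were semialgebraic, $\mathcal H$ would thus be finite or cofinite, and hence decidable. The second claim follows by projection.

(c) There are finitely many update maps with a given number of states. For each of them, the existence of stabilizing gains is equivalent to strict coupled Lyapunov inequalities for the Markov chain $(\theta_k,\nu_k,\xi_k)$, see \cite[Thm.~3.9]{CFM}. These are polynomial in the gains and the Lyapunov matrices, so their feasibility is decidable. A computable bound on the number of states would therefore decide $\mathcal H$.
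\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Consider a nondeterministic finite automaton over two letters in which all states are initial and final. Deciding whether it accepts every word is PSPACE-complete \cite{KRS}. Add an initial state $q_0$, with an $\iota$-transition to $q'$ whenever some state has one. Give every transition weight $4$, and form the associated channel. We can take $D=O(\log|\mathcal Q|)$, so the construction takes polynomial time.

If a word $\omega$ is rejected, then $f_q(\omega)=0$ for all $q$, and Proposition~\ref{prop:real}(a) gives $\lambda=0$. Otherwise $f(g)\ge4^{|g|}$ for all $g$. Applying \eqref{eq:lower} to the optimal controller of horizon $T$ gives $J_T\ge c\,2^{T/(D+2)}$. Hence $\lambda>1$.
\end{proof}

\end{document}
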